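# SHARP RATES FOR STATIONARY POINTS OF SAMPLED STOCHASTIC SECOND-ORDER-CONE COMPLEMENTARITY PROBLEMS WITH THE $P_0$ PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun, Yu, Lin and Dong approximate a stochastic second-order-cone complementarity problem (SSOCCP) by minimizing sampled merit functions, and prove that stationary points accumulate at stationary points. We determine how accurately these points solve the SSOCCP itself when the expected mapping has the Cartesian $P_0$ property with respect to $p$ groups of cones. Monotone problems have $p=1$. The samples need not have this property, and no nondegeneracy is assumed. With $N$ samples and at a fixed confidence level, all stationary points in a compact set have residual $O(N^{-1/(2(3^p-1))})$ for the Fischer-Burmeister function and $O(N^{-1/(4p)})$ for the suitably smoothed natural residual. Both exponents are sharp. A regularized Fischer-Burmeister function achieves $O(N^{-1/(2p)})$. No continuous merit function that is equivalent to the natural residual up to an additive error $o(N^{-1/(2p)})$ has a better worst-case rate. For analytic expected mappings, we also obtain a rate for stationary values without the $P_0$ property.

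**Key words:** *SSOCCP, Monte Carlo approximation, stationary point, Cartesian $P_0$ property, convergence rate*

**Mathematics Subject Classification:** *90C33, 90C15*

## 1 Introduction

This paper concerns the stochastic second-order-cone complementarity problem (SSOCCP), which asks for $w=(x,y,z)\in\Re^n\times\Re^n\times\Re^l$ with

$$x\in\mathcal K,\quad y\in\mathcal K,\quad x^Ty=0,\quad f(w):=\mathbb E_\xi[F(w,\xi)]=0. \tag{1.1}$$

Here $F$ takes values in $\Re^{n+l}$, and $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ is a product of cones $\mathcal K^\nu=\{(s_1,s_2)\in\Re\times\Re^{\nu-1}\mid \|s_2\|\le s_1\}$. On one cone, complementarity is equivalent to the vanishing of the natural residual function or of the Fischer-Burmeister function,

$$\phi_{\rm NR}(s,t):=s-[s-t]_+,\qquad \phi_{\rm FB}(s,t):=s+t-(s^2+t^2)^{1/2}.$$

The notation is recalled in Section 2. Applying these functions cone by cone gives $\Phi_{\rm NR}$ and $\Phi_{\rm FB}$. We measure the violation of (1.1) by the residual

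$$R(w):=\big(\|f(w)\|^2+\|\Phi_{\rm NR}(x,y)\|^2\big)^{1/2}.$$

Given independent and identically distributed samples $\xi^1,\xi^2,\dots$, put $f_N:=\frac1N\sum_{k=1}^NF(\cdot,\xi^k)$. Sun, Yu, Lin and Dong [20] study the problem

$$\min_w\ \Theta^N(w):=\|f_N(w)\|^2+\|\Phi^N(x,y)\|^2, \tag{1.2}$$

where $\Phi^N$ is generated cone by cone by one of the first two functions below.

- **FB:** the function $\phi_{\rm FB}(s,t)$.
- **SNR:** the smoothed natural residual $\frac12\big(s+t-((s-t)^2+4\mu^2e)^{1/2}\big)$.
- **RFB:** the regularized function $\phi_{\rm FB}(s+\mu t,\,t+\mu s)$.

We add the third scheme, whose symmetric perturbation is borrowed from deterministic smoothing methods [12]. For SNR and RFB, $\mu=\mu_N\in(0,1]$ is deterministic. For FB we set $\mu_N=0$.

Theorem 3.4 of [20] states that, as $N\to\infty$ and $\mu_N\to0$, accumulation points of stationary points of (1.2) are stationary for the limiting merit function with probability one. It gives no rate, and the limit need not solve (1.1). The exponential estimate in [20, Theorem 4.2] covers only global minimizers, although (1.2) is nonconvex. We therefore study, for a compact set $B$, the worst residual of a stationary point,

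$$R_N:=\sup\{R(w)\mid w\in B,\ \nabla\Theta^N(w)=0\},\qquad \sup\emptyset:=0.$$

Earlier results do not determine the size of $R_N$. Stationary points of the deterministic Fischer-Burmeister merit function are solutions for $P_0$ nonlinear complementarity problems [10]. The same holds over second-order cones under monotonicity [4] or the Cartesian $P_0$ property [17]. These results are qualitative, and their hypotheses can fail for $f_N$ while holding for $f$. The theory of sampled generalized equations [6, 13] concerns solutions of the sampled system. Results on sampled nonconvex optimization control gradients or subdifferentials [7, 21], or locate stationary points under nondegeneracy or sharpness conditions [16, 21].

Our main assumption is that the Jacobian of $f$ has the Cartesian $P_0$ property on $B$ with respect to a partition of the cones into $p$ groups (Definition 2.2). At any fixed confidence level we obtain the following bounds, where $A$ is a sufficiently large constant.

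| Scheme | $\mu_N$ | $R_N$ | Monotone case ($p=1$) |
|---|---|---|---|
| FB | $0$ | $O(N^{-1/(2(3^p-1))})$ | $O(N^{-1/4})$ |
| SNR | $AN^{-1/(4p)}$ | $O(N^{-1/(4p)})$ | $O(N^{-1/4})$ |
| RFB | $AN^{-1/(2p)}$ | $O(N^{-1/(2p)})$ | $O(N^{-1/2})$ |

The exponents do not depend on the dimensions of the cones, and the first two are sharp for every product of cones and every partition. The third cannot be improved in the worst case by any continuous merit function that is equivalent to the natural residual up to an additive error $o(N^{-1/(2p)})$. Some hypothesis beyond those of [20] is unavoidable, since under those alone no rate holds (Remark 5.3).

Section 3 proves deterministic estimates and almost sure rates. Section 4 gives exponential bounds with explicit dependence on the accuracy. It also treats analytic $f$ without the $P_0$ property. Section 5 contains the lower bounds.

As in [20], the support $\Omega$ of $\xi$ is compact, and $F$, $\nabla_wF$ and $\nabla_w^2F$ are continuous on $\Re^{2n+l}\times\Omega$. The symbol $\nabla f$ denotes the transposed Jacobian, and "w.p.1" means with probability one. The letters $c,C,\beta$ denote positive constants that may change from line to line. They never depend on $N$, $\mu_N$ or the sample. We put $\ell_N:=(N^{-1}\log\log N)^{1/2}$ for $N\ge3$.

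## 2 Preliminaries

### 2.1 Jordan algebras

The Jordan product on $\Re\times\Re^{\nu-1}$ is $s\circ t:=(s^Tt,\ s_1t_2+t_1s_2)$, with identity $e=(1,0)$. We write $s^2=s\circ s$, and $L_s$ for the symmetric matrix of $t\mapsto s\circ t$. Its extreme eigenvalues are the spectral values $\lambda_1=s_1-\|s_2\|$ and $\lambda_2=s_1+\|s_2\|$. The projection $[s]_+$ onto $\mathcal K^\nu$ and the square root of $s\in\mathcal K^\nu$ are obtained by applying the corresponding scalar functions to the spectral values [11].

The function $\|\phi_{\rm FB}\|^2$ is continuously differentiable [4, Proposition 2]. In the next lemma, the first estimate is known [1], and the others adapt Tseng's argument for semidefinite cones [22]. Inequality (2.2) is from [11].

**Lemma 2.1.** *The function $\phi_{\rm FB}$ is Lipschitz continuous. Let $\phi=\phi_{\rm FB}(s,t)$ and let $(a,b)$ be the gradient of $\frac12\|\phi_{\rm FB}\|^2$ at $(s,t)$. Then $a^Tb\ge0$ and*

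$$\begin{gathered}\tfrac12\|\phi_{\rm NR}(s,t)\|\le\|\phi\|\le4\|\phi_{\rm NR}(s,t)\|,\qquad \tfrac12\|\phi\|\le\|a+b\|\le4\|\phi\|,\\ \|\phi\|^4\le4(\|s\|^2+\|t\|^2)\,a^Tb.\end{gathered} \tag{2.1}$$

*Proof.* Let $\omega=\omega(s,t):=(s^2+t^2)^{1/2}$, so that $\|\omega\|^2=\|s\|^2+\|t\|^2$. Outside the zero set of a nonzero polynomial in $(s,t)$, the vector $\omega$ is interior to $\mathcal K^\nu$. Consider such a point. We claim that

$$\|L_sq\|^2+\|L_tq\|^2\le\|L_\omega q\|^2\qquad\text{for all }q. \tag{2.2}$$

Expansion gives $\|L_sq\|^2=(s^2)^Tq^2-|s_2|_q^2$, where $|v|_q:=(\|v\|^2\|q_2\|^2-(v^Tq_2)^2)^{1/2}$ is a seminorm. So we must show that $|\omega_2|_q^2\le|s_2|_q^2+|t_2|_q^2$.

Put $\alpha=s_1^2+t_1^2$ and $\alpha'=\|s_2\|^2+\|t_2\|^2$. We have $\omega_1\omega_2=s_1s_2+t_1t_2$, so $\omega_1^2\|\omega_2\|^2\le\alpha\alpha'$. Also $\omega_1^2+\|\omega_2\|^2=\alpha+\alpha'$. Thus $(\alpha-\omega_1^2)(\alpha-\|\omega_2\|^2)\le0$, which gives $\alpha\le\omega_1^2$. The Cauchy-Schwarz inequality yields $\omega_1^2|\omega_2|_q^2\le\alpha(|s_2|_q^2+|t_2|_q^2)$, and (2.2) follows.

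Since $L_\omega\,d\omega=L_s\,ds+L_t\,dt$, (2.2) shows that the Jacobian of $\omega$ has norm at most one. A segment starting outside the exceptional set meets that set finitely often. By continuity, $\omega$ is therefore 1-Lipschitz everywhere.

With $v=\phi_{\rm NR}(s,t)$, the pair $(s-v,t-v)=([s-t]_+,[t-s]_+)$ is complementary. Hence

$$\|\phi-2v\|=\|\omega(s,t)-\omega(s-v,t-v)\|\le\sqrt2\|v\|,$$

which proves the first estimate.

By continuity, it suffices to prove the other estimates when $\omega$ is interior. With $q=L_\omega^{-1}\phi$, we have $a=(L_\omega-L_s)q$ and $b=(L_\omega-L_t)q$. Then (2.2) gives $\|a+b-2\phi\|\le\sqrt2\|\phi\|$ and

$$2a^Tb=\|L_\phi q\|^2+\|L_\omega q\|^2-\|L_sq\|^2-\|L_tq\|^2\ge(\phi^TL_\omega^{-1}\phi)^2\ge\frac{\|\phi\|^4}{2\|\omega\|^2}.\qquad\square$$

By summation and the Cauchy-Schwarz inequality, (2.1) also holds on any product of cones.

### 2.2 The Cartesian $P_0$ property

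Fix a partition of the $m$ cones into $p$ nonempty groups. Let $x^{[i]}$ denote the part of $x\in\Re^n$ in group $i$. We use the following mixed form of the Cartesian $P_0$ property; see [5, 9].

**Definition 2.2.** A matrix $J=[J_x\ J_y\ J_z]\in\Re^{(n+l)\times(2n+l)}$ has the *$P_0$ property* if, for every nonzero $(u,v,\zeta)\in\ker J$, there is an $i$ with

$$(u^{[i]},v^{[i]})\ne0\quad\text{and}\quad (u^{[i]})^Tv^{[i]}\ge0.$$

We say that **(P)** holds on $B$ if $\nabla f(w)^T$ has this property for every $w\in B$.

The condition becomes weaker as the partition is refined. For $p=1$ it is monotonicity together with full column rank of $J_z$. This case includes the Karush-Kuhn-Tucker system for minimizing a smooth convex expected cost over $\mathcal K$ subject to linearly independent linear equations. If $\mathcal K=\Re^n_+$, $p=n$ and $f=y-G(x)$, then (P) says that the Jacobians of $G$ are $P_0$-matrices.

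### 2.3 Sampling error

For compact $B$, let

$$\delta_N:=\max_{w\in B}\big(\|f_N(w)-f(w)\|+\|\nabla f_N(w)-\nabla f(w)\|\big).$$

The following estimate is standard.

**Lemma 2.3.** *There is a $\beta>0$ such that ${\rm Prob}\{\delta_N\ge\varepsilon\}\le2e^{-\beta N\varepsilon^2}$ for all $N$ and all $\varepsilon>0$. Moreover, $\delta_N=O(\ell_N)$ w.p.1.*

*Proof.* The entries of $F$ and $\nabla_wF$ are bounded and Lipschitz in $w\in B$, uniformly in $\xi$. They thus form a class with polynomial covering numbers in the supremum norm. The entropy integral bound [23, Theorem 2.14.1] gives $\mathbb E[N\delta_N]\le C\sqrt N$.

Changing one sample changes $N\delta_N$ by at most a constant. The bounded differences estimate [15] then gives $\mathbb E\,e^{\tau N\delta_N}\le e^{C\tau\sqrt N+C\tau^2N}$ for $\tau>0$. The sequence $k\delta_k$ is a submartingale. Doob's inequality and optimization in $\tau$ yield

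$${\rm Prob}\Big\{\max_{k\le N}k\delta_k\ge u\Big\}\le2e^{-\beta u^2/N}$$

for $u\ge2C\sqrt N$. For smaller $u$ this is trivial once $\beta$ is small. Taking $u=N\varepsilon$ proves the first claim. The second follows from the Borel-Cantelli lemma with $N=2^j$ and $u^2=2\beta^{-1}2^j\log j$. $\square$

## 3 Monte Carlo Approximation Method

The three schemes differ in how strongly the two partial gradients of $\|\Phi^N\|^2$ are aligned. The first lemma measures this alignment.

**Lemma 3.1.** *Let $B$ be compact and $w\in B$. Let $(a,b)$ be the gradient of $\frac12\|\Phi^N\|^2$ at $(x,y)$, and put $\sigma_i:=\|(a+b)^{[i]}\|$. For each scheme,*

$$\|\Phi^N\|\le2\|a+b\|,\qquad \tfrac12\|\Phi_{\rm NR}\|-C\mu\le\|\Phi^N\|\le4\|\Phi_{\rm NR}\|+C\mu, \tag{3.1}$$

$$\|(a-b)^{[i]}\|\le(1-\theta_i)\sigma_i,\qquad i=1,\dots,p. \tag{3.2}$$

*Here $\theta_i\in[0,1]$ equals $c\sigma_i^2$ for FB, $c\mu^2$ for SNR, and $\mu$ for RFB. The constants are uniform in $w\in B$.*

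*Proof.* For FB, (3.1) is contained in (2.1). Applying (2.1) to group $i$ gives

$$\sigma_i^2-\|(a-b)^{[i]}\|^2=4(a^{[i]})^Tb^{[i]}\ge2c\sigma_i^4,$$

which implies (3.2).

For RFB, let $(a',b')$ be the gradient of $\frac12\|\Phi_{\rm FB}\|^2$ at $(x+\mu y,y+\mu x)$. Then $a+b=(1+\mu)(a'+b')$ and $a-b=(1-\mu)(a'-b')$. All the claims follow from Lemma 2.1.

For SNR, it suffices to consider one cone. Let $g(\tau)=\frac12(\tau+\sqrt{\tau^2+4})$. Its second derivative is a probability density with finite first moment. As in [3, 11], the smoothed function equals $s-P_\mu(s-t)$, where

$$P_\mu(u)=\int_\Re[u-\mu\tau e]_+\,g''(\tau)\,d\tau. \tag{3.3}$$

In particular, it is Lipschitz in $(s,t,\mu)$ and equals $\phi_{\rm NR}$ at $\mu=0$.

Let $\lambda_1\le\lambda_2$ be the spectral values of $u=s-t$. Except for at most two values of $\tau$, the projection in (3.3) has a symmetric Jacobian with spectrum in $[0,1]$. This Jacobian is $I$ when $\mu\tau<\lambda_1$ and zero when $\mu\tau>\lambda_2$. Hence $M:=\nabla P_\mu(u)$ satisfies $g'(\lambda_1/\mu)I\preceq M\preceq g'(\lambda_2/\mu)I$, and so

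$$\|I-2M\|\le\max_{j=1,2}\frac{|\lambda_j|}{\sqrt{\lambda_j^2+4\mu^2}}\le1-c\mu^2.$$

Finally, $a+b=s-P_\mu(s-t)$ and $a-b=(I-2M)(a+b)$. $\square$

The next lemma makes the $P_0$ property quantitative. Its core is an analogue of the classical inequality $\det(M+D)\ge\det D$ for a $P_0$-matrix $M$ and a nonnegative diagonal matrix $D$.

**Lemma 3.2.** *Let $\mathcal J$ be a compact set of matrices with the $P_0$ property. There is a constant $C$ for which the following holds. Let $J\in\mathcal J$ and $\lambda\in\Re^{n+l}$. Let $a,b\in\Re^n$ satisfy (3.2) with $\sigma_i=\|(a+b)^{[i]}\|$ and some $\theta_i\in[0,1]$. Put $\gamma:=\|J^T\lambda+(a,b,0)\|$. Then, for every nonempty $\mathcal I\subseteq\{1,\dots,p\}$,*

$$\|\lambda\|\le C\big(\gamma+\max_i\sigma_i\big),\qquad \Big(\max_{i\in\mathcal I}\sigma_i\Big)\prod_{i\in\mathcal I}\theta_i\le C\big(\gamma+\max_{i\notin\mathcal I}\sigma_i\big), \tag{3.4}$$

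*where an empty maximum is zero.*

*Proof.* The square matrix $A:=[J_x-J_y\ \ J_z]$ is nonsingular. Indeed, $A(u,\zeta)=0$ means $(u,-u,\zeta)\in\ker J$, which forces $(u,\zeta)=0$. Let $T$ consist of the first $n$ rows of $-A^{-1}(J_x+J_y)$. Both $A^{-1}$ and $T$ are bounded on $\mathcal J$.

For every $\alpha\in\Re^n$, some vector of the form $(\alpha+T\alpha,\alpha-T\alpha,\zeta)$ lies in $\ker J$. Thus

$$\alpha\ne0\ \Longrightarrow\ \alpha^{[j]}\ne0\ \text{ and }\ \|(T\alpha)^{[j]}\|\le\|\alpha^{[j]}\|\quad\text{for some }j. \tag{3.5}$$

Put $s=a+b$ and $t=a-b$. The vectors $A^T\lambda+(t,0)$ and $(J_x+J_y)^T\lambda+s$ have norm at most $\sqrt2\gamma$. The first of these bounds gives the estimate for $\lambda$. Eliminating $\lambda$ between them gives

$$\|s+T^Tt\|\le C\gamma. \tag{3.6}$$

Write $s=\sum_i\sigma_i\hat s_i$ and $t=\sum_id_i\sigma_i\hat t_i$, where $\hat s_i,\hat t_i$ are unit vectors supported in group $i$ and $0\le d_i\le1-\theta_i$. For $i,j\in\mathcal I$, let $Q_{ij}:=\hat t_j^TT\hat s_i$. Let $D:={\rm diag}(d_i)_{i\in\mathcal I}$ and $\sigma_{\mathcal I}:=(\sigma_i)_{i\in\mathcal I}$. Taking inner products of $s+T^Tt$ with the $\hat s_i$ and using (3.6), we obtain

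$$\|(I+QD)\sigma_{\mathcal I}\|\le C\big(\gamma+\max_{i\notin\mathcal I}\sigma_i\big). \tag{3.7}$$

We claim that $\det(I+Q\Delta)\ne0$ for every diagonal $\Delta$ with entries in $[0,1)$. Otherwise $(I+\Delta Q^T)v=0$ for some $v\ne0$. With $\alpha=\sum_{i\in\mathcal I}v_i\hat s_i$, this reads $v_j=-\Delta_{jj}\hat t_j^TT\alpha$ for $j\in\mathcal I$. The index $j$ in (3.5) belongs to $\mathcal I$ and gives $0<|v_j|\le\Delta_{jj}|v_j|$, a contradiction.

The determinant equals one at $\Delta=0$, so it is nonnegative on the closed unit cube. It is also affine in each $\Delta_{jj}$. Its value at $D$ is therefore a convex combination of its values at the vertices, in which the origin has weight $\prod_{i\in\mathcal I}(1-d_i)$. Hence $\det(I+QD)\ge\prod_{i\in\mathcal I}\theta_i$. The adjugate of $I+QD$ is bounded, so (3.7) implies (3.4). $\square$

We can now estimate the residual at every point of $B$, so that inexact stationary points are covered as well.

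**Theorem 3.3.** *Let (P) hold on the compact set $B$. There are $c,C>0$ such that the following holds for every $N$, every sample and every $w\in B$, with $\eta:=\|\nabla\Theta^N(w)\|$.*

(i) *For FB, $R(w)\le C\big(\delta_N^{1/(3^p-1)}+\eta^{1/3^p}\big)$.*

(ii) *For SNR, if $\delta_N\le c\mu_N^{2p}$, then $R(w)\le C(\mu_N+\eta\mu_N^{-2p})$.*

(iii) *For RFB, if $\delta_N\le c\mu_N^{p}$, then $R(w)\le C(\mu_N+\eta\mu_N^{-p})$.*

*Under the condition in (ii) or (iii), every stationary point in $B$ is a global minimizer of (1.2) with value zero.*

*Proof.* Let $\rho:=\Theta^N(w)^{1/2}$. By (3.1),

$$R(w)\le C(\rho+\delta_N+\mu_N). \tag{3.8}$$

Apply Lemma 3.2 with $\mathcal J=\{\nabla f(w')^T\mid w'\in B\}$, $J=\nabla f(w)^T$, $\lambda=f_N(w)$, and $(a,b)$ from Lemma 3.1. Number the groups so that $\sigma_1\ge\dots\ge\sigma_p$, and put $\sigma_{p+1}=0$. We have $\frac12\nabla\Theta^N(w)=\nabla f_N(w)\lambda+(a,b,0)$. Together with (3.1) and (3.4), this gives

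$$\gamma\le\eta+\delta_N\rho,\qquad \rho\le C(\gamma+\sigma_1). \tag{3.9}$$

For SNR, take $\mathcal I=\{1,\dots,p\}$ in (3.4). Then $\mu_N^{2p}\sigma_1\le C\gamma$, and hence $\mu_N^{2p}\rho\le C(\eta+\delta_N\rho)$. If $\delta_N\le\mu_N^{2p}/(2C)$, it follows that $\rho\le2C\eta\mu_N^{-2p}$. With (3.8), this proves (ii) and the last assertion for SNR. The proof for RFB is the same, with $\mu_N^p$ in place of $\mu_N^{2p}$.

For FB, take $\mathcal I=\{1,\dots,j\}$ in (3.4) to get

$$\Pi_j:=\sigma_1\prod_{i=1}^j\sigma_i^2\le C_0(\gamma+\sigma_{j+1}),\qquad j=1,\dots,p.$$

Let $k\ge1$ be the least index with $\sigma_{k+1}\le\gamma$. For $1\le j<k$ we have $\Pi_j\le2C_0\sigma_{j+1}$, and so

$$\Pi_{j+1}=\Pi_j\sigma_{j+1}^2\ge\Pi_j^3/(2C_0)^2.$$

Since $\Pi_1=\sigma_1^3$ and $\Pi_k\le2C_0\gamma$, induction gives $\sigma_1^{3^k}\le C\gamma$. The numbers $\sigma_1$, $\gamma$ and $\delta_N$ are bounded by a constant. Thus (3.9) yields

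$$\rho^{3^p}\le C(\eta+\delta_N\rho). \tag{3.10}$$

Either $\rho^{3^p}\le2C\eta$ or $\rho^{3^p-1}\le2C\delta_N$. Now (i) follows from (3.8). $\square$

For a deterministic problem, (3.10) is the gradient inequality $\|\nabla\Theta\|\ge c\,\Theta^{3^p/2}$ on $B$ for the Fischer-Burmeister merit function $\Theta$. This is a quantitative form of the stationary point results in [4, 10, 17].

**Theorem 3.4.** *Let (P) hold on the compact set $B$. Then, w.p.1:*

(i) *$R_N=O\big(\ell_N^{1/(3^p-1)}\big)$ for FB;*

(ii) *$R_N=O(\mu_N)$ for SNR, provided that $\mu_N^{2p}/\ell_N\to\infty$;*

(iii) *$R_N=O(\mu_N)$ for RFB, provided that $\mu_N^{p}/\ell_N\to\infty$.*

*In each case, if $\mu_N\to0$, then w.p.1 every accumulation point of every sequence of stationary points of (1.2) in $B$ solves (1.1).*

*Proof.* Combine Theorem 3.3 for $\eta=0$ with Lemma 2.3. The last assertion follows from the continuity of $R$. $\square$

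## 4 Exponential Convergence Rate

The following bounds hold simultaneously for all stationary points in $B$. They give the table in Section 1.

**Theorem 4.1.** *Let (P) hold on the compact set $B$. There are $C,\beta>0$ such that, for all $N$ and all $\varepsilon>0$,*

$$\begin{aligned}
{\rm Prob}\{R_N\ge\varepsilon\}&\le2\exp\big(-\beta N\varepsilon^{2(3^p-1)}\big)&&\text{for FB},\\
{\rm Prob}\{R_N>C\mu_N\}&\le2\exp\big(-\beta N\mu_N^{4p}\big)&&\text{for SNR},\\
{\rm Prob}\{R_N>C\mu_N\}&\le2\exp\big(-\beta N\mu_N^{2p}\big)&&\text{for RFB}.
\end{aligned}$$

*Proof.* By Theorem 3.3, the three events force $\delta_N$ to be at least $c\varepsilon^{3^p-1}$, $c\mu_N^{2p}$ and $c\mu_N^p$, respectively. Apply Lemma 2.3. $\square$

The constants depend only on the dimensions, the set $B$, bounds for $F$ and its first two derivatives on the convex hull of $B$, and the compact set $\mathcal J$ in Lemma 3.2.

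We next drop (P) and assume instead that $f$ is real analytic near a given point. More generally, $f$ may be definable there in an o-minimal expansion of the real field, which also covers semialgebraic maps. We use two facts from [8].

- A point in the closure of a definable set is the initial point of a continuous definable curve that otherwise lies in the set.
- A definable function on $(0,\tau_0)$ is $C^1$ and monotone on some interval $(0,\tau_1)$.

Integration along definable curves is a familiar device in the theory of gradient inequalities [14]; see [2] for related estimates of nearly critical values. The normal limit below is classical for optimal values [19]. Limit laws for the values of a class of strong stationary points are studied in [18].

Let $\Theta$ be the limiting objective. It equals $\|f\|^2+\|\Phi_{\rm NR}\|^2$ for SNR and $\|f\|^2+\|\Phi_{\rm FB}\|^2$ for FB and RFB.

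**Theorem 4.2.** *Let $\bar w$ be interior to the compact set $B$, and let $f$ be real analytic or definable near $\bar w$. For each scheme there are a neighborhood $U$ of $\bar w$ and a constant $C$ such that every stationary point $w\in U$ of (1.2) satisfies*

$$\big|\Theta^N(w)^{1/2}-\Theta(\bar w)^{1/2}\big|\le C(\delta_N+\mu_N). \tag{4.1}$$

*Hence the left side exceeds $C\mu_N+\varepsilon$ for some such $w$ with probability at most $2e^{-\beta N\varepsilon^2}$.*

*If stationary points $w^N$ converge to $\bar w$ in probability and $\sqrt N\mu_N\to0$, then $\sqrt N(\Theta^N(w^N)-\Theta(\bar w))$ converges in distribution to a centered normal law with variance $4\,{\rm Var}\big(f(\bar w)^TF(\bar w,\xi)\big)$.*

*Proof.* Regard FB as RFB with $\mu=0$, and write $\Phi_\mu$ for the map of the scheme with parameter $\mu\ge0$. Define

$$\rho(w,d,\mu):=\big(\|f(w)+d\|^2+\|\Phi_\mu(x,y)\|^2\big)^{1/2},\qquad\bar\rho:=\rho(\bar w,0,0)=\Theta(\bar w)^{1/2}.$$

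Near $(\bar w,0,0)$, this function is definable and Lipschitz with some constant $L$. It is $C^1$ on the set $\mathcal D$ where $\rho>0$ and, for SNR, also $\mu>0$.

Suppose that $\|\nabla_d\rho-v\|_\infty\le\kappa$ on $\mathcal D$ near $(\bar w,0,0)$, for a fixed vector $v$ and a constant $\kappa$. We claim that, for each $\varepsilon>0$,

$$|\rho-\bar\rho-v^Td|\le\varepsilon\|\nabla_w\rho\|+\kappa\|d\|_1+L\mu \tag{4.2}$$

at all points of $\mathcal D$ sufficiently close to $(\bar w,0,0)$.

Otherwise there is a definable curve $(w,d,\mu)(\tau)$ that starts at $(\bar w,0,0)$ and, for $\tau>0$, lies in $\mathcal D$ and violates (4.2). For small $\tau>0$, its coordinates are $C^1$ and monotone. The bounded function $\gamma(\tau):=\|\nabla_w\rho\|$ along the curve is monotone too, so $\gamma(\tau')\le2\gamma(\tau)$ for $0<\tau'\le\tau$ when $\tau$ is small. Integrating the derivative of $\rho-v^Td$ along the curve bounds the left side of (4.2) by

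$$2\gamma(\tau)\|w(\tau)-\bar w\|_1+\kappa\|d(\tau)\|_1+L\mu(\tau).$$

Since $w(\tau)\to\bar w$, this is a contradiction, and the claim holds.

Now let $w$ be stationary for (1.2), and take $d=f_N(w)-f(w)$ and $\mu=\mu_N$. Then $\rho=\Theta^N(w)^{1/2}$. If $\rho>0$, stationarity gives

$$\rho\,\nabla_w\rho=(\nabla f(w)-\nabla f_N(w))f_N(w),$$

so $\|\nabla_w\rho\|\le\delta_N$. For $w$ near $\bar w$ and small $\delta_N+\mu_N$, (4.2) with $v=0$, $\kappa=L$ and $\varepsilon=1$ gives (4.1). If $\rho=0$ this close to $(\bar w,0,0)$, then $\bar\rho=0$ and (4.1) is trivial. If $\delta_N+\mu_N$ is not small, (4.1) follows from boundedness after enlarging $C$. Lemma 2.3 gives the probability bound.

It remains to prove the limit law. If $\bar\rho=0$, then (4.1) gives $\Theta^N(w^N)=O_P(1/N)$, and the stated variance is zero. If $\bar\rho>0$, then $\nabla_d\rho=(f(w)+d)/\rho$ tends to $v:=f(\bar w)/\bar\rho$. So (4.2) applies with $\kappa=\varepsilon$ arbitrarily small. Moreover, for $w^N$ near $\bar w$, the vector $d$ differs from $f_N(\bar w)-f(\bar w)$ by at most $\delta_N\|w^N-\bar w\|$. Hence

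$$\rho-\bar\rho=v^T\big(f_N(\bar w)-f(\bar w)\big)+o_P(N^{-1/2}).$$

Multiply by $\rho+\bar\rho$, which tends to $2\bar\rho$ in probability, and apply the central limit theorem. $\square$

If $\bar w$ solves (1.1), then (4.1) and (3.8) give $R(w)\le C(\delta_N+\mu_N)$ for the stationary points in $U$. The next section shows that analyticity cannot be replaced here by infinite differentiability.

## 5 Lower Bounds for SSOCCP

Fix $\mathcal K$, $l$ and the partition. Let $\xi=\pm1$ with equal probability, and let $\bar\xi$ be the mean of $N$ samples.

Choose one cone in each group. Let $E\in\Re^{n\times p}$ be the matrix whose $i$th column is the identity element of the cone chosen in group $i$, padded with zeros. With $\bar x=(e,\dots,e)$, write

$$x=\bar x+Eu+\tilde x,\qquad u\in\Re^p,\quad E^T\tilde x=0.$$

For a map $G(u,\xi)\in\Re^p$ that is $C^2$ in $u$ and affine in $\xi$, we consider

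$$F(w,\xi):=\big(y-EG(u,\xi)-\tilde x,\ z\big). \tag{5.1}$$

Then $f=F(\cdot,0)$ and $f_N=F(\cdot,\bar\xi)$. On

$$B_0:=\{w\mid\|u\|_\infty\le\tfrac12,\ \|(\tilde x,y,z)\|\le\tfrac18\}$$

we have $x-y\in\mathcal K$, so $\Phi_{\rm NR}(x,y)=y$. Consequently,

$$R(w)^2\ge\|E^Ty-G(u,0)\|^2+\|E^Ty\|^2\ge\tfrac12\|G(u,0)\|^2,\qquad w\in B_0. \tag{5.2}$$

Call $G$ a *chain* if $G_1(\cdot,0)$ is nondecreasing in every variable and, for $i<p$, $G_{i+1}(\cdot,0)$ is a nonincreasing function of $u_i$ alone.

**Lemma 5.1.** *If the Jacobians of $G(\cdot,0)$ are $P_0$-matrices, then (5.1) satisfies (P) everywhere. This is the case for every chain.*

*Proof.* Let $M$ be such a Jacobian. Being a $P_0$-matrix means that each $v\ne0$ has an index $i$ with $v_i\ne0$ and $v_i(Mv)_i\ge0$. The kernel of $\nabla f^T$ consists of the vectors $(Ev+\tilde x,\,EMv+\tilde x,\,0)$ with $E^T\tilde x=0$. The inner product in group $i$ is $v_i(Mv)_i+\|\tilde x^{[i]}\|^2$. If $v\ne0$, use the index just described. If $v=0$, use any group with $\tilde x^{[i]}\ne0$.

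For a chain, suppose that some $v\ne0$ has no such index. Then $v_{i+1}\ne0$ implies $v_iv_{i+1}>0$. Hence $v_1\ne0$ and $v_1v_j\ge0$ for all $j$. This gives $v_1(Mv)_1\ge0$, a contradiction. $\square$

**Theorem 5.2.** *There is an SSOCCP with $F(\cdot,\xi)\in C^\infty$ that satisfies (P) everywhere, has a unique solution $\bar w$, and has the following properties for every compact neighborhood $B$ of $\bar w$. They hold even if only local minimizers are counted in $R_N$.*

(i) *For FB, there is a $c>0$ such that ${\rm Prob}\{R_N\ge cN^{-1/(2(3^p-1))}\}\ge\frac18$ for all large $N$. Moreover, $\limsup_NR_N\,\ell_N^{-1/(3^p-1)}>0$ w.p.1.*

(ii) *For SNR, if $\liminf_NN\mu_N^{4p}<\infty$, then $R_N$ does not tend to zero in probability. If $\mu_N^{2p}=o(\ell_N)$, then w.p.1 local minimizers of (1.2) accumulate at a point of $B$ that does not solve (1.1).*

*Proof.* Let $h$ be the odd function with $h(t)=\exp(-1/t-\sin(1/t))$ for $t>0$. It is $C^\infty$ and increasing, since $h'(t)=h(t)(1+\cos(1/t))/t^2$ for $t>0$. Take the chain

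$$G_1(u,\xi)=h(u_p)-\xi u_p,\qquad G_{i+1}(u,\xi)=-u_i\quad(i<p).$$

In a cone that was not chosen, $y^j=x^j-e$, so a solution has $x^j=e$. In the chosen cone of group $i$, complementarity gives $1+u_i\ge0$, $G_i\ge0$ and $(1+u_i)G_i+\|x_2^j\|^2=0$. So both terms vanish. Now $G_1\ge0$ gives $u_p\ge0$, and then successively $G_p=0,\dots,G_1=0$. Thus $\bar w=(\bar x,0,0)$ is the only solution.

*Step 1: reduction to one variable.* Put $t=u_p$, and let $w'=(u_1,\dots,u_{p-1},\tilde x,y,z)$. Replacing $G_1$ by a free parameter $b$ turns $\Theta^N$ into a function $H(w';t,b,\mu)$. For both FB and SNR, $H$ is analytic near the origin. Its quadratic part in $w'$ there is

$$\|y+E(0,u_1,\dots,u_{p-1})-\tilde x\|^2+\|z\|^2+\|y\|^2,$$

which is positive definite. By the implicit function theorem, for small $(t,b,\mu)$, $H$ has a unique minimizer over a fixed small ball in $w'$. This minimizer is interior and depends smoothly on the parameters. Let $V(t,b,\mu)$ be the minimum value, and set

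$$v(t):=V\big(t,\,h(t)-\bar\xi t,\,\mu\big).$$

Every local minimizer of $v$ in this range yields a local minimizer of $\Theta^N$.

The function $H$ is unchanged when all vector parts $x_2^j,y_2^j$ change sign. By uniqueness, these parts vanish at the minimizer. The chosen cone of group $i$ therefore carries the scalar pair $(1+u_i,y_i)$, where $y_i:=(E^Ty)_i$. Let $\phi$ be the scalar function of the scheme. At this pair, put

$$q_i:=\phi\,\partial_2\phi,\qquad \kappa_i:=\partial_1\phi/\partial_2\phi.$$

Stationarity of $H$ in $y_1$, $y_{i+1}$ and $u_i$ gives

$$y_1+q_1=b,\qquad y_{i+1}+u_i+q_{i+1}=0,\qquad y_{i+1}+u_i+\kappa_iq_i=0\qquad(i<p).$$

Hence $q_{i+1}=\kappa_iq_i$. Since $\partial_bV=2q_1$ and $\partial_tV=2\kappa_pq_p$, we obtain

$$v'(t)=2q_1\big(\kappa_1\cdots\kappa_p+h'(t)-\bar\xi\big). \tag{5.3}$$

*Step 2: scalar estimates.* Consider a scalar pair $(s,y)$ tending to $(1,0)$. For FB, direct calculation gives $q=y(1+o(1))$ and $\kappa=y^2(\frac12+o(1))$. So, near $(1,0)$, $q$ has the sign of $y$ and $0\le\kappa\le q^2$. If $b>0$, then $0<q_1<b$ and $0\le q_{i+1}\le q_i^3$. Therefore

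$$q_1>0,\qquad 0\le\kappa_1\cdots\kappa_p\le b^{2(1+3+\dots+3^{p-1})}=b^{3^p-1}. \tag{5.4}$$

For SNR, put $P=P_\mu(s-y)$, so that $P\ge\frac12$ near $(1,0)$. Then $\phi=y-\mu^2/P$, $\partial_2\phi>0$ and $\kappa=\mu^2/P^2$. In the first group, $b=(1+\partial_2\phi)\phi+\mu^2/P$. Thus $b>2\mu^2$ implies

$$q_1>0,\qquad 0\le\kappa_1\cdots\kappa_p\le(2\mu)^{2p}. \tag{5.5}$$

*Step 3: local minimizers.* Let

$$t_j=\frac1{(2j+1)\pi},\qquad t_j'=\frac1{2j\pi},\qquad h_j=h(t_j)=e^{-(2j+1)\pi}.$$

Then $h'(t_j)=0$ and $h'(t'_j)>h_j$. Suppose that $j$ is large and $0<\bar\xi\le h_j$. On $[t_j,t_j']$ we then have $b=h(t)-\bar\xi t\ge h_j/2$.

If $q_1>0$ at both endpoints and $\kappa_1\cdots\kappa_p<\bar\xi$ at $t_j$, then (5.3) gives $v'(t_j)<0<v'(t_j')$. So $v$ has a local minimizer in $(t_j,t_j')$. By (5.2), the corresponding local minimizer of $\Theta^N$ has $R\ge h_j/\sqrt2$. It lies in $B$ when $j$ is large and $\mu$ is small.

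For FB and small $\bar\xi>0$, take the least $j$ with $h_j^{3^p-1}<\bar\xi$. Then $h_j\ge e^{-2\pi}\bar\xi^{1/(3^p-1)}\ge\bar\xi$. Since $b\le h_j$ at $t_j$, (5.4) verifies the conditions above. Hence, for some $c,c_0>0$,

$$R_N\ge c\,\bar\xi^{1/(3^p-1)}\qquad\text{whenever }0<\bar\xi\le c_0.$$

For SNR, fix one large $j$. If $(2\mu_N)^{2p}<\bar\xi\le c_0$ with $c_0$ small enough, then $\bar\xi\le h_j$ and $2\mu_N^2<h_j/2$. So (5.5) verifies the conditions, and

$$R_N\ge h_j/\sqrt2\qquad\text{whenever }(2\mu_N)^{2p}<\bar\xi\le c_0.$$

Finally, $\sqrt N\bar\xi$ converges in distribution to a standard normal variable, which exceeds $1$ with probability greater than $\frac18$. Also, w.p.1, $\bar\xi\to0$ and $\bar\xi\ge\ell_N$ infinitely often, by the law of the iterated logarithm. These facts and the compactness of $B$ give (i) and (ii). $\square$

The term $\mu_N$ in the SNR bound is also necessary. For the monotone problem $F=(y-x,z)$, the point $(\mu_N\bar x,\mu_N\bar x,0)$ has $\Theta^N=0$ and $R=\sqrt m\,\mu_N$. So no choice of smoothing parameters improves the exponent $1/(4p)$. Theorems 4.1 and 5.2 also give an exact threshold. For SNR with $\mu_N\to0$, we have $R_N\to0$ in probability for every problem satisfying (P) if and only if $N\mu_N^{4p}\to\infty$.

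**Remark 5.3.** The standing assumptions alone give no rate, even when the solution is the only stationary point of $\Theta$. Given any positive sequence $\varepsilon_N\to0$, choose $N_j\uparrow\infty$ with $j\varepsilon_{N_j}\le h_j$ and $2N_j^{-1/2}\le h_j$. Choose a smooth function $k$ with $k(0)=0$, $k'>0$ off the origin, and $k'(t_j)\le N_j^{-1/2}$. Apply FB with $n=l=1$ to

$$F=(y-x,\ h(z)+k(z)-\xi z).$$

The origin is the only stationary point of $\Theta$. If $N=N_j$ and $1\le\sqrt N\bar\xi\le2$, then $(h+k)'(z)=\bar\xi$ for some $z\in[t_j,t_j']$. The point $(0,0,z)$ is then stationary for (1.2) and has residual at least $j\varepsilon_{N_j}$. This event has probability at least $\frac18$ for large $j$.

The last theorem replaces $\|\Phi^N\|^2$ by a general function $\Psi$. It may depend on $N$, and it need not be smooth or separable across the cones.

**Theorem 5.4.** *Let $\Gamma\ge1$ and $\varepsilon:=N^{-1/(2p)}/(768\Gamma)$, where $N$ is sufficiently large in terms of $\Gamma$ and $p$. Let $\Psi:\Re^{2n}\to[0,\infty)$ be continuous and satisfy*

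$$\Gamma^{-1}\|\Phi_{\rm NR}(x,y)\|-\varepsilon\le\Psi(x,y)^{1/2}\le\Gamma\|\Phi_{\rm NR}(x,y)\|+\varepsilon\qquad\text{on }B_0. \tag{5.6}$$

*Then there is a problem (5.1) that satisfies (P) everywhere and has a solution in $B_0$, for which the following holds with probability at least $\frac18$: the function $\|f_N\|^2+\Psi$ has a local minimizer $w$ in the interior of $B_0$ with $R(w)\ge\varepsilon$. The map $F$ and its first two derivatives are bounded on $B_0\times\Omega$ independently of $N$ and $\Psi$.*

*Proof.* Define $r$ by $16r^p=N^{-1/2}$, and put $\theta=1/(8\Gamma)$. Then $r$ is small and $\varepsilon\le\theta r/6$.

*Step 1: a sublevel set.* For $u\in U:=[-\frac12,\frac12]^p$ and $b\in\Re^p$, define the continuous function

$$W(u,b):=\min_{\|(\tilde x,y,z)\|\le1/8}\big(\|y-Eb-\tilde x\|^2+\|z\|^2+\Psi(\bar x+Eu+\tilde x,y)\big)^{1/2}.$$

Testing with $(\tilde x,y,z)=0$ gives $W\le\|b\|+\varepsilon$. At a minimizer, (5.6) gives $\|y\|\le\Gamma(W+\varepsilon)$. Since $Eb\perp\tilde x$, each of $b,\tilde x,y,z$ then has norm at most $2\Gamma(W+\varepsilon)$. Hence the set $Z:=\{(u,b)\mid W(u,b)\le2\theta r\}$ is compact and satisfies

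$$U\times\{\|b\|\le\theta r\}\ \subseteq\ Z\ \subseteq\ U\times\{\|b\|\le r\}. \tag{5.7}$$

For $(u,b)\in Z$, the minimizers defining $W$ are interior to the ball of radius $\frac18$.

*Step 2: an extremal point.* Let $\chi(t):=10r[8t-2]_+^3$, and let $(u^*,b^*)$ maximize

$$\Lambda(u,b):=\sum_{i=1}^pr^{i-1}|b_i+8ru_i|-\sum_{i=1}^p\chi(|u_i|)$$

over $Z$. The first sum is at most $10r$ on $Z$, and $\Lambda(0,0)=0$. Thus $\|u^*\|_\infty\le\frac38$.

We may assume that $b_i^*+8ru_i^*\ge0$ for all $i$. Indeed, for a diagonal sign matrix $S$, we can carry out the construction for $W(Su,Sb)$ and then replace $G(u,\xi)$ by $SG(Su,\xi)$. This preserves (5.7), and $SMS$ is a $P_0$-matrix whenever $M$ is.

With this normalization, (5.7) gives $u_i^*\ge-\frac18$. Comparison with the point $(u^*,(\theta r,0,\dots,0))\in Z$ gives $\sum_ir^{i-1}b_i^*\ge\theta r$. Therefore

$$b_1^*\ge\theta r-2r^2\ge\theta r/2.$$

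*Step 3: the problem.* Put $\varrho=\theta/(3840p)$ and $v=u-u^*$. Define

$$\begin{aligned}
G_1(u,\xi)&=b_1^*+\sum_{i=1}^p\big(\chi(u_i)-\chi(u_i^*)\big)+[v_p]_+^3-[-v_p-\varrho]_+^3-\xi v_p,\\
G_{i+1}(u,\xi)&=b_{i+1}^*-8v_i+1-\cos v_i\qquad(i<p).
\end{aligned}$$

This is a $C^2$ chain with the required uniform bounds, so (P) holds by Lemma 5.1.

Let $\mathcal Q:=\{u\mid\|v\|_\infty\le\varrho\}$, which lies in the interior of $U$. Since $0\le\chi'\le960r$ on $[-\frac12,\frac12]$,

$$G_1(u,0)\ge\theta r/2-960pr\varrho=\theta r/4,\qquad u\in\mathcal Q. \tag{5.8}$$

The equations $G_{i+1}=0$ have roots $v_i=O(r)$ for $i<p$. With these values fixed, $G_1(u,0)$ is positive at $v_p=0$ and equals $O(r)-\varrho^3<0$ at $v_p=-2\varrho$. Hence $G(\cdot,0)$ has a zero $u\in U$, and $(\bar x+Eu,0,0)\in B_0$ solves (1.1).

*Step 4: the local minimizer.* Suppose that $16r^p\le\bar\xi\le32r^p$, that is, $1\le\sqrt N\bar\xi\le2$. For large $N$, this has probability at least $\frac18$ by the central limit theorem. Put $\alpha:=\bar\xi-8r^p\in[8r^p,24r^p]$.

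On $\mathcal Q$ we have $u_i\ge-\frac14$, so $\chi(|u_i|)=\chi(u_i)$. Dropping the absolute values in the first sum of $\Lambda$ and cancelling terms gives

$$\Lambda(u,G(u,\bar\xi))-\Lambda(u^*,b^*)\ge[v_p]_+^3-\alpha v_p+\sum_{i<p}r^i(1-\cos v_i).$$

For small $r$, the right side is positive on the faces $v_p=\pm\varrho$. On every other face of $\mathcal Q$ it is at least

$$r^{p-1}(1-\cos\varrho)-(24r^p)^{3/2}>0.$$

By maximality of $(u^*,b^*)$, it follows that $(u,G(u,\bar\xi))\notin Z$ on the boundary of $\mathcal Q$. On the other hand, $(u^*,G(u^*,\bar\xi))=(u^*,b^*)\in Z$.

So $W(u,G(u,\bar\xi))$ attains its minimum over $\mathcal Q$ at an interior point, and that minimum is at most $2\theta r$. By Step 1, this point and an associated minimizer $(\tilde x,y,z)$ form an unconstrained local minimizer $w$ of $\|f_N\|^2+\Psi$ in the interior of $B_0$. By (5.2) and (5.8), $R(w)\ge\theta r/6\ge\varepsilon$. $\square$

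The Jacobians of the maps $G$ in this proof lie, for $u\in U$, in a fixed compact set of $P_0$-matrices. The RFB bound of Theorem 4.1 therefore holds uniformly over these problems, and its exponent $1/(2p)$ matches the lower bound.

## 6 Conclusions

When the expected mapping has the Cartesian $P_0$ property, the convergence theorem of [20] can be strengthened. Provided that the smoothing parameter does not vanish too quickly, all stationary points in a compact set are approximate solutions of the SSOCCP, with explicit rates and exponential probability bounds. The exact worst-case exponents of the two schemes in [20] are $1/(2(3^p-1))$ and $1/(4p)$. Regularizing the Fischer-Burmeister function raises the exponent to $1/(2p)$, which is optimal in the sense of Theorem 5.4. For analytic expected mappings, stationary values near a limit point converge at the rate $N^{-1/2}+\mu_N$ without the $P_0$ property.

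These results concern residuals and merit values. They give bounds on the distance to the solution set whenever an error bound, such as those in [20, Section 5], is available.
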